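# Epitome driven image segmentation: on the limits of relaxations with *finitely many* labels

Claude

*Autonomous unpublished manuscript*

## 1 Tractable Finite Relaxations

We start from the model of Motwani, Adluru, Hinrichs, Alexander and Singh [1]. Each of $n$ voxels receives a label $x_j\in\{0,1\}$. The histogram bins are disjoint sets of voxels. Bin $b$ has $N_b$ voxels, of which $s_b$ are labelled 1, and an integer target $h_b\ge0$. With the offset $\rho=2\lambda\max_b h_b$ that [1] adds to every voxel, the energy is

$$E(\mathbf x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_j\big(w_{j0}(1-x_j)+w_{j1}x_j\big)+\lambda\sum_b(s_b^2-2h_bs_b)+n\rho. \tag{1}$$

The last two terms can be rewritten as

$$\lambda\sum_b\Phi_b+C,\qquad \Phi_b=s_b^2+2h_b(N_b-s_b), \tag{2}$$

where $C\ge0$ is a constant. All weights are non-negative, and a voxel need not belong to a bin. Our results hold whether $\sim$ ranges over all graphs or only over 3-D grids.

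The method of [1] adds a third label $\frac12$, minimizes a relaxed energy exactly, and rounds. A factor of 4 is reported, and is stated to be tight for the rounding used. We ask how much could be gained from a better rounding, better relaxed costs, and any finite number of additional labels.

**Definition 1.** Consider the instances in which every bin has $N$ voxels and target $h$. A *finite relaxation* consists of a finite set $D\supseteq\{0,1\}$ and rational-valued functions $u_0,u_1$ on $D$, $V$ on $D^2$, and $\varphi$ on $D^N$. On binary arguments these are at most $1-x$, $x$, $|x-y|$ and $\Phi$ respectively. The function $V$ is zero on the diagonal and positive elsewhere.

Substituting these functions into (1)–(2) gives the relaxed energy. Its minimum REL is at most the true minimum OPT. The *gap* is the least $\alpha\in[1,\infty]$ such that $\mathrm{OPT}\le\alpha\,\mathrm{REL}$ on all instances, with $\alpha=\infty$ if no finite value works. The relaxation is *tractable* if either

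(a) minimizing the relaxed energy is not NP-hard, or

(b) $D\subset[0,1]$, and the four functions have convex extensions to unit cubes for which every instance has a minimizer in $D^n$.

The set $D$ may depend on $N$ and $h$ and may be arbitrarily large. Case (b) covers half-integral and $1/k$-integral linear programs of this form without any complexity assumption. No rounding can guarantee a factor below the gap relative to REL.

Put $\Lambda=N/(2h+1)$, which is large when a small structure is sought in a large volume. Theorem 1 shows that, for large $\Lambda$, **every tractable finite relaxation has gap at least $2-23(\ln\Lambda)^{-1/6}$, whatever the number of labels.** Theorem 2 shows that three labels achieve $2-1/(2\lceil\log_2N\rceil)$. So the limit of the method is exactly 2, and for $h\le\sqrt N$ it is approached at a polylogarithmic rate.

The closest earlier result is due to Kolmogorov [2]. He showed that roof duality [3] dominates every totally half-integral relaxation that agrees with a given quadratic energy on binary points. Once other labels and underestimates are allowed, this domination fails (Example 2), and a different argument is needed. Relaxations to larger finite label sets were studied by Iwata, Wahlström and Yoshida [4]. For decision problems, Barto [5] showed that finite relaxations can fail where an infinite one succeeds.

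Let $\Gamma=\{u_0,u_1,V,\varphi\}$. Let $\Gamma^*$ consist of the functions obtained from $\Gamma$ by taking non-negative combinations on arbitrary variables, adding constants, and minimizing out variables. Tractability enters only through the following lemma.

**Lemma 1.** *Suppose the relaxation is tractable. If $r\in\Gamma^*$ has two arguments and $(d,d')$ is a random pair with equal marginals, then $\mathbb E\,r(d,d')\ge\min_e r(e,e)$.*

*Proof.* The basic LP of a sum $J$ of functions from $\Gamma$ chooses a distribution for each term, with consistent marginals on each variable, and minimizes the expected cost. Thapper and Živný [6] proved that, for any finite set of rational-valued functions on a finite domain, either this LP is exact for all sums or minimizing such sums is NP-hard.

Every sum $J$ can be written as a segmentation instance. Give each occurrence of a variable in a $\varphi$-term its own voxel, and tie it to the voxel of that variable by a heavy edge. Polynomially large weights force equality, so $\mathrm{REL}=\min J+C$. Every graph is a minor of a polynomially larger 3-D grid, so heavy and zero weights also place the instance on a grid.

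In case (a) the basic LP is therefore exact. In case (b), $\min J$ equals the minimum of the convex extension of $J$. By Jensen's inequality this is at most the LP value, so the LP is again exact. Exactness extends to real non-negative coefficients by continuity.

Now apply this to the sum defining $r(x,x')+MV(x,x')$. For large $M$ its minimum is $\min_e r(e,e)$. On the terms of $r$ use the law of $(d,d')$, extended by optimal values of the hidden variables. On $V$ use the diagonal coupling. This is a feasible LP solution of value $\mathbb E\,r(d,d')$. □

## 2 Obtaining a Convex Surrogate

Fix a tractable finite relaxation. We will replace $\varphi$ by a convex function on $[0,1]^N$ of a restricted kind. Call a convex function on a product of intervals *2-creased* if it is affine on each cell of a finite arrangement of hyperplanes, each involving at most two variables.

As in [6], we study the unary members of $\Gamma^*$ geometrically. They form a convex cone $U$. Let $W$ be its span and $U^\circ$ its interior in $W$. Represent a label $d$ by the point $p(d)\in W^*$ with $\langle y,p(d)\rangle=y(d)$ for all $y\in W$.

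A *label cell* is a set $S=\arg\min u$ with $u\in U^\circ$. Then $K_S=\operatorname{conv}p(S)$ is the face of $\operatorname{conv}p(D)$ on which $\langle u,\cdot\rangle$ is smallest. Let $K$ be the union of these finitely many faces.

For any $y\in W$ we have $Mu+y\in U$ when $M$ is large. So, without leaving $\Gamma^*$, we may confine a variable to a label cell and add to it any cost from $W$.

Call $R\subseteq D^k$ *definable* if it lies in a product of label cells and is the set of minimizers of a member of $\Gamma^*$. Products of definable sets are definable. Write $P(R)=\operatorname{conv}p(R)$. Its points are $z=(z_1,\dots,z_k)$, with *blocks* $z_i\in W^*$.

**Lemma 2.** *Let $R$ be definable. Every non-empty face of $P(R)$ equals $P(R')$ for a definable $R'\subseteq R$. Moreover,*

$$P(R)\cap\{z_i=z_j\}=P(R\cap\{d_i=d_j\}),$$

*and $R\cap\{d_i=d_j\}$ is definable if it is non-empty.*

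*Proof.* To obtain a face, scale up the function defining $R$ and add the costs $y_i\in W$ that expose the face. To obtain $R\cap\{d_i=d_j\}$, add $V(d_i,d_j)$.

For the identity, take $i=1$, $j=2$, and let $z$ be a vertex of the left side. Let $P(R')$ be the smallest face containing $z$. Then $z$ is a strictly positive combination of the points of $p(R')$, and it is the only point of $P(R')$ with $z_1=z_2$.

The projection of $R'$ to the first coordinate is $\arg\min v$ for some $v\in U$. Since $\langle v,z_2\rangle=\langle v,z_1\rangle=\min v$, every second coordinate of $R'$ also occurs as a first coordinate. The pairs $(d_1,d_2)$ occurring in $R'$ therefore contain a directed cycle.

The uniform distribution on the arcs of this cycle has equal marginals. Apply Lemma 1 to the function defining $R'$, with the other variables minimized out. We get a tuple of $R'$ with $d_1=d_2$, and its image must be $z$. The reverse inclusion is immediate. □

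Let $\bar\varphi(z)$ be the minimum of $\mathbb E\,\varphi(d_1,\dots,d_N)$ over all distributions with $\mathbb E\,p(d_i)=z_i$ for every $i$. On a product $B=\prod_iK_{S_i}$ this function is convex and piecewise affine. Each maximal region of $B$ on which it is affine is the set of minimizers of $\bar\varphi-\sum_i\langle y_i,z_i\rangle$ for some $y_i\in W$. Hence that region is $P(R)$ for a definable $R$, and $\bar\varphi\circ p=\varphi$ on $R$.

**Lemma 3.**

*(i) Within the affine hull of $B$, each such region is described by inequalities involving at most two blocks each.*

*(ii) For $z\in K$ we have $\bar\varphi(z,\dots,z)=\langle\varphi^\Delta,z\rangle$, where $\varphi^\Delta(d)=\varphi(d,\dots,d)$.*

*(iii) If all blocks except $z_i$ are fixed in $K$, then $\bar\varphi$ is a supremum of functions $\langle v,z_i\rangle$ with $v\in U$.*

*Proof.* (i) Let $P$ be a facet of a region, spanning the hyperplane on which $\sum_i a_i(z_i)$ is constant. Suppose that three of the linear forms, say $a_1,a_2,a_3$, are non-constant on their factors. Choose directions $e_i$ parallel to $K_{S_i}$ with $a_i(e_i)=1$. Consider the polytope defined by

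$$(\xi_{j-1},\upsilon,\zeta_j,w)\in P,\qquad(\xi_j,\upsilon',\zeta_j,w)\in P\qquad(j=1,\dots,|D|),$$

where $w$ stands for the remaining blocks. By Lemma 2, all blocks of its vertices lie in $p(D)$. At every point of the polytope,

$$a_1(\xi_j)-a_1(\xi_{j-1})=a_2(\upsilon)-a_2(\upsilon')\quad\text{for all }j.$$

This common difference is not identically zero. Indeed, for $z$ in the relative interior of $P$ and small $\delta>0$, we may take

$$\xi_j=z_1+j\delta e_1,\quad\upsilon=z_2,\quad\upsilon'=z_2-\delta e_2,\quad\zeta_j=z_3-(j-1)\delta e_3,$$

with $w$ copied from $z$. So the difference is non-zero at some vertex. Then $a_1$ takes $|D|+1$ distinct values on $p(D)$, which is impossible.

(ii) The point $(z,\dots,z)$ lies in a region $P(R)$. By Lemma 2 it is a convex combination of images of constant tuples of $R$. Since $\bar\varphi$ is affine on $P(R)$, the claim follows.

(iii) Take $i=1$ and $z_j\in K_{S_j}$ for $j\ge2$. Dualize the constraints $\mathbb E\,p(d_j)=z_j$ for $j\ge 2$ with multipliers $y_j\in W$, and put

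$$v_y(d_1)=\min_{d_j\in S_j,\ j\ge2}\Big(\varphi(d)-\sum_{j\ge2}y_j(d_j)\Big)+\sum_{j\ge2}\langle y_j,z_j\rangle.$$

This function lies in $U$. Hence $\mathbb E\,v_y(d_1)=\langle v_y,z_1\rangle$ whenever $\mathbb E\,p(d_1)=z_1$. LP duality gives $\bar\varphi=\sup_y\langle v_y,z_1\rangle$. □

Next we join labels by curves. Let $D_0$ be the union of the label cells, and fix $u^\circ\in U^\circ$.

**Lemma 4.** *For $d_0,d_1\in D_0$ there is a curve $\gamma:[0,1]\to K$ from $p(d_0)$ to $p(d_1)$ such that $\langle u,\gamma(t)\rangle$ is convex in $t$ for every $u\in U$. Moreover, $[0,1]$ is covered by finitely many closed intervals, each of which $\gamma$ maps affinely into a single $K_S$.*

*Proof.* Fix $k$, and put $z_0=p(d_0)$, $z_k=p(d_1)$ and $\bar z_j=(z_{j-1}+z_{j+1})/2$. Kakutani's fixed point theorem gives points $z_j$ and $v_j$, for $0<j<k$, such that simultaneously

- $z_j$ minimizes $\langle u^\circ+v_j,\cdot\rangle$ over $\operatorname{conv}p(D)$;
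- $v_j$ maximizes $\langle\cdot,z_j-\bar z_j\rangle$ over the elements of norm at most $M$ in the closure of $U$.

Since $u^\circ+v_j\in U^\circ$, we have $z_j\in K$. For $u\in U$ of norm at most 1,

$$M\langle u,z_j-\bar z_j\rangle\le\langle v_j,z_j-\bar z_j\rangle\le\langle u^\circ,\bar z_j-z_j\rangle.$$

The right side is bounded independently of $M$. Letting $M\to\infty$ along a subsequence, we get points of $K$ along which every $u\in U$ is a convex sequence.

Now let $k\to\infty$ through powers of two, and take a diagonal subsequence. This defines $\gamma$ on the dyadic rationals, with every $\langle u,\gamma\rangle$ bounded and convex. Since $U$ spans $W$ and $K$ is compact, $\gamma$ extends continuously to $(0,1)$ with values in $K$, and has limits at both ends.

By convexity, $\langle u,\gamma(0)-\gamma(0+)\rangle\ge0$ on $U$. Equality holds for an element of $U^\circ$ that is minimized at $d_0$. A linear form that is non-negative on $U$ and vanishes at an interior point is zero. So $\gamma$ is continuous at 0, and likewise at 1.

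Finally, let $S=\arg\min u$ with $u\in U^\circ$. The set $\gamma^{-1}(K_S)$ is a sublevel set of $\langle u,\gamma\rangle$, so it is a closed interval, and $\langle u,\gamma\rangle$ is constant there. For $y\in W$ and small $\delta>0$, both $\langle u\pm\delta y,\gamma\rangle$ are convex. Hence $\langle y,\gamma\rangle$ is affine on that interval. □

**Lemma 5.** *There is a symmetric 2-creased function $f$ on $[0,1]^N$ such that $f\ge\min\varphi$, $f\le\Phi$ on $\{0,1\}^N$, and*

$$\min_d\big(\varphi^\Delta(d)+N^2u_0(d)\big)\le f(t\mathbf 1)+N^2(1-t)\qquad\text{for all }t\in[0,1]. \tag{3}$$

*Proof.* For a curve from Lemma 4, put $f_\gamma(\mathbf x)=\bar\varphi(\gamma(x_1),\dots,\gamma(x_N))$. The intervals of Lemma 4 divide the cube into boxes. By Lemma 3(i), $f_\gamma$ is 2-creased on each box. By Lemma 3(iii) it is convex in each variable separately, so it is also convex across the walls between boxes. Hence $f_\gamma$ is 2-creased on the whole cube.

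It remains to choose the endpoints. Consider the functions $(d_0,d_1)\mapsto\psi(d_{x_1},\dots,d_{x_k})$, where $\psi\in\{u_0,\varphi\}$ and $\mathbf x$ is binary. Let $r$ be a non-negative combination of them. For small $\delta>0$, a minimizer of $r+\delta u^\circ(d_0)+\delta u^\circ(d_1)$ also minimizes $r$. Each of its coordinates minimizes a function in $U+\delta u^\circ\subseteq U^\circ$, so it lies in $D_0^2$. Thus $\min_{D_0^2}r\le r(0,1)$.

By the minimax theorem there is a single distribution on $D_0^2$ with

$$\mathbb E\,\psi(d_{x_1},\dots,d_{x_k})\le\psi(\mathbf x)$$

for all these $\psi$ and $\mathbf x$. Let $f$ be the average of $f_\gamma$ over this distribution and over all permutations of the variables. Then $f\ge\min\varphi$, and $f\le\Phi$ on binary points.

By Lemma 3(ii), $f(t\mathbf 1)=\mathbb E\langle\varphi^\Delta,\gamma(t)\rangle$. By convexity, $\mathbb E\langle u_0,\gamma(t)\rangle\le1-t$. Since $\gamma(t)\in\operatorname{conv}p(D)$, (3) follows. □

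## 3 Obtaining the Lower Bound

The label set has now disappeared. We show that a non-negative 2-creased function lying below $\Phi$ must be small at a point close to $\frac12\mathbf 1$.

We first treat smooth functions. In Lemmas 6–8, $f:\mathbb R^N\to\mathbb R$ is smooth and symmetric, with bounded first and second derivatives and Hessian $H$. We assume:

(A) $\partial_if\ge0$, with equality when $x_i\le0$.

(B) $0\le f(\mathbf x)\le k(\mathbf x)^2+2hN$ on $(-\infty,1]^N$, where $k(\mathbf x)$ counts the positive coordinates.

(C) $\sum_{i\ne j}a_ia_j|H_{ij}|\le\sum_ia_i^2H_{ii}$ everywhere, for all $\mathbf a\ge0$.

Condition (C) is the scaled diagonal dominance of matrices of factor width two [7]. It is all that we retain of the creases.

We evaluate $f$ at random points depending on two parameters. The parameter $\tau$ controls how many coordinates are positive, and $\ell$ controls how few of them are close to 1. Varying $\tau$ will show that $f$ grows subquadratically unless the coordinates near 1 have large slopes. Varying $\ell$ will bound those slopes.

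Fix a small $\varepsilon>0$, and put $L=\varepsilon^{-5/2}$ and $\eta=\varepsilon/L$. Define

$$\kappa(\sigma)=\begin{cases}e^{\varepsilon\sigma},&\sigma\le0,\\ 1+\frac{\varepsilon}{\eta}(1-e^{-\eta\sigma}),&\sigma\ge0.\end{cases}$$

This function is increasing, $\kappa'$ is bounded and Lipschitz, and $\kappa'/\kappa$ is non-increasing and at most $\varepsilon$. The ratio $\nu=\kappa''/\kappa'$ equals $\varepsilon$ for $\sigma<0$ and $-\eta$ for $\sigma>0$.

Let $T_1,\dots,T_N$ be independent exponential variables of mean 1. For $\tau\in\mathbb R$ and $\ell\in[0,L]$, set

$$\sigma_i=\ell+\tau-T_i,\qquad X_i=1-\frac{\kappa(\sigma_i)}{\kappa(\ell)},\qquad a_i=-\partial_\tau X_i=\frac{\kappa'(\sigma_i)}{\kappa(\ell)}.$$

Then $X_i<1$ and $\Pr(X_i>0)=\min(1,e^{-\tau})$. Let $x_*$ and $a_*$ be the values of $X_i$ and $a_i$ at $T_i=0$, and let $g(v)=\mathbb E\,\partial_1f(v,X_2,\dots,X_N)$. Write $H_{ij}^-=\max(0,-H_{ij})$. With derivatives evaluated at $\mathbf X$, define four non-negative functions of $(\tau,\ell)$:

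$$F=\mathbb Ef(\mathbf X),\qquad G=-\partial_\tau F=\mathbb E\sum_ia_i\partial_if,\qquad Q=\mathbb E\sum_{i:\,\sigma_i<0}a_i\partial_if,$$

$$Z=Na_*g(x_*)+\mathbb E\sum_{i\ne j}a_ia_jH_{ij}^-.$$

**Lemma 6.** $\;-\partial_\tau G\le(2-\eta)G+2\varepsilon Q-2Z$.

*Proof.* Differentiating and using (C) gives

$$-\partial_\tau G=\mathbb E\Big[\mathbf a^{\mathsf T}H\mathbf a-\sum_i\nu(\sigma_i)a_i\partial_if\Big],\qquad \mathbf a^{\mathsf T}H\mathbf a\le2\sum_ia_i^2H_{ii}-2\sum_{i\ne j}a_ia_jH^-_{ij}.$$

For a bounded Lipschitz function $\chi$, integration by parts gives $\mathbb E\chi'(\sigma_i)=\chi(\ell+\tau)-\mathbb E\chi(\sigma_i)$. Take $\chi=a_i\partial_if$ with the other coordinates fixed, so that $\chi'=\nu\chi-a_i^2H_{ii}$. We obtain

$$\mathbb E\,a_i^2H_{ii}=\mathbb E\,(1+\nu(\sigma_i))a_i\partial_if-a_*g(x_*).$$

Hence $-\partial_\tau G\le2G+\varepsilon Q-\eta(G-Q)-2Z$. The claim follows since $\eta\le\varepsilon$. □

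Put $m(\ell)=e^{-\ell}\kappa(\ell)^{1/\varepsilon}$. This function is non-increasing, and $m(0)=1$.

**Lemma 7.** *For each $\tau$, the function $Q/m$ is Lipschitz in $\ell$, and $\partial_\ell(Q/m)\le Z/m$ almost everywhere.*

*Proof.* The density of $\sigma_1$ is $e^{\sigma-\ell-\tau}$ on $\sigma\le\ell+\tau$. For $\sigma<0$ it equals $m\,e^{-\tau}(1-v)^{1/\varepsilon}$, where $v$ is the corresponding value of $X_1$. So for every bounded function $r$,

$$\mathbb E\big[a_1r(X_1)\mathbf 1_{\sigma_1<0}\big]=m\,e^{-\tau}\int_{v_0}^1r(v)(1-v)^{1/\varepsilon}\,dv,\qquad v_0=\max\Big(1-\frac1{\kappa(\ell)},\,x_*\Big). \tag{4}$$

In particular $Q/m=Ne^{-\tau}\int_{v_0}^1g(v)(1-v)^{1/\varepsilon}dv$, which is Lipschitz in $\ell$. Next,

$$\partial_\ell X_j=-a_j\Big(1-\frac{(\kappa'/\kappa)(\ell)}{(\kappa'/\kappa)(\sigma_j)}\Big).$$

This is always at least $-a_j$. If $X_j>0$, then $\sigma_j<\ell$ and it is at most 0. If $X_j\le0$, then $H_{1j}=0$ by (A). Therefore

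$$\partial_\ell g(v)\le\sum_{j\ge2}\mathbb E\,a_jH^-_{1j}(v,X_2,\dots,X_N).$$

By (4) and symmetry, differentiating $g$ contributes at most $\frac1m\mathbb E\sum_{i\ne j}a_ia_jH^-_{ij}$. For the lower limit of the integral there are two cases.

*Case 1: $\ell+\tau>0$.* Here $v_0=1-1/\kappa(\ell)$ increases with $\ell$, so its contribution is at most 0.

*Case 2: $\ell+\tau<0$.* Here $v_0=x_*$, so $-\partial_\ell v_0\le a_*$ and $m\,e^{-\tau}(1-v_0)^{1/\varepsilon}=1$. The contribution is at most $Na_*g(x_*)/m$.

Adding the contributions proves the lemma. □

The same quantity $Z$ appears with opposite signs in the two lemmas, which lets us combine them.

**Lemma 8.** *If $\varepsilon$ is below an absolute constant and $\ln\Lambda\ge8\varepsilon^{-6}$, then $f\big((\frac12-3\varepsilon)\mathbf 1\big)\le\varepsilon N^2$.*

*Proof.* Put $\tau_1=4\varepsilon^{-6}$, so that $\Lambda\ge e^{2\tau_1}$. The count $k(\mathbf X)$ is binomial with parameter $\pi=\min(1,e^{-\tau})$. By (B),

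$$F\le N^2\pi^2+N\pi+2hN\le3N^2\min(1,e^{-2\tau})\qquad\text{for }\tau\le\tau_1. \tag{5}$$

Let $q=2-\eta/2$ and $\omega(\tau)=e^{q\tau}\min\big(1,(\tau_1-\tau)_+\big)$. Write $\hat G(\ell)=\int\omega G\,d\tau$, and define $\hat Q$ and $\hat Z$ in the same way. Since $\omega'=q\omega-e^{q\tau}\mathbf 1_{(\tau_1-1,\tau_1)}$, we have

$$\int\omega\,(-\partial_\tau G)\,d\tau=\int\omega'G\,d\tau\ge q\hat G-e^{q\tau_1}F(\tau_1-1,\ell)\ge q\hat G-\Delta,$$

where $\Delta=3e^2N^2e^{-2L}$. The last step uses (5) and $\eta\tau_1/2=2L$. Lemma 6 now gives, for every $\ell$,

$$\tfrac\eta2\hat G+2\hat Z\le2\varepsilon\hat Q+\Delta. \tag{6}$$

At $\ell=0$, another integration by parts and (5) give

$$\hat Q(0)\le\hat G(0)\le q\int\omega F\,d\tau\le3qN^2\Big(\frac1q+\frac1{2-q}\Big)=\frac{12N^2}{\eta}.$$

Let $y=\hat Q/m$. By Lemma 7 and (6),

$$y(\ell)\le y(0)+\frac{L\Delta}{2m(L)}+\varepsilon\int_0^\ell y.$$

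Grönwall's inequality yields

$$\hat Q(L)\le e^{\varepsilon L}\Big(\frac{12N^2m(L)}{\eta}+\frac{L\Delta}2\Big),\qquad\text{where } m(L)\le e^{-L}(1+\varepsilon L)^{1/\varepsilon}. \tag{7}$$

Now take $\ell=L$ and $\tau_0=-(\frac12-\varepsilon)L$. At $\tau=\tau_0$ every $\sigma_i$ is at most $(\frac12+\varepsilon)L$. Since $\varepsilon^2L\ge1$,

$$1-X_i\le\frac{1+\varepsilon L(\frac12+\varepsilon)}{\varepsilon L(1-\varepsilon/2)}\le\frac12+3\varepsilon.$$

By (A), $f\big((\frac12-3\varepsilon)\mathbf 1\big)\le F(\tau_0,L)$. On $[\tau_0,\tau_1-1]$ we have $\omega\ge e^{2\tau_0}$, so

$$F(\tau_0,L)=F(\tau_1-1,L)+\int_{\tau_0}^{\tau_1-1}G\,d\tau\le\Delta+e^{(1-2\varepsilon)L}\hat G(L).$$

By (6) and (7), this is at most an absolute constant times

$$N^2\Big(\eta^{-2}(1+\varepsilon L)^{1/\varepsilon}e^{-\varepsilon L}+\eta^{-1}Le^{-L}\Big).$$

Here $\varepsilon L=\varepsilon^{-3/2}$, while the logarithms of the prefactors are $O(\varepsilon^{-1}\ln(1/\varepsilon))$. So $F(\tau_0,L)\le\varepsilon N^2$ once $\varepsilon$ is small enough. □

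We now remove the smoothness and monotonicity assumptions.

**Lemma 9.** *Let $\varepsilon$ and $\Lambda$ be as in Lemma 8. Let $f\ge0$ be symmetric and 2-creased on $[0,1]^N$, with $f\le\Phi$ on $\{0,1\}^N$. Then*

$$\min_{t\in[0,1]}\big(f(t\mathbf 1)+N^2(1-t)\big)\le\big(\tfrac12+4\varepsilon\big)N^2.$$

*Proof.* For $\mathbf x\in\mathbb R^N$ define

$$\tilde f(\mathbf x)=\min_{\mathbf x'\in[0,1]^N}\Big(f(\mathbf x')+N\sum_i(x_i-x_i')_+\Big).$$

This function is convex, piecewise affine, symmetric, Lipschitz and non-decreasing. It does not depend on $x_i$ in the range $x_i\le0$. Taking $\mathbf x'$ to be the indicator of the positive coordinates shows that it satisfies (B).

It is also 2-creased. The expression being minimized is 2-creased in $(\mathbf x,\mathbf x')$, so its maximal affine regions and their faces are described by inequalities in at most two variables. A maximal affine region of $\tilde f$ is the set of minimizers of $\tilde f$ minus a linear function, so it is the projection of such a face. Fourier–Motzkin elimination preserves descriptions with at most two variables per inequality.

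Let $f_\delta(\mathbf x)=\mathbb E\tilde f(\mathbf x-\delta\boldsymbol\xi)$, where the $\xi_i$ are independent with a common smooth density supported in $[0,1]$. Then $f_\delta$ is smooth and symmetric, has bounded first and second derivatives, and satisfies (A) and (B). Its Hessian is everywhere a non-negative combination of matrices $\mathbf n\mathbf n^{\mathsf T}$, where $\mathbf n$ is the normal of a crease of $\tilde f$. Each $\mathbf n$ has at most two non-zero entries, so (C) follows from $2a_ia_j|n_in_j|\le a_i^2n_i^2+a_j^2n_j^2$.

Apply Lemma 8 and let $\delta\to0$. This gives $\tilde f(t_0\mathbf 1)\le\varepsilon N^2$ for $t_0=\frac12-3\varepsilon$. By symmetry and convexity, the minimum defining $\tilde f(t_0\mathbf 1)$ is attained at some $\mathbf x'=t\mathbf 1$. Thus $f(t\mathbf 1)+N^2(t_0-t)\le\varepsilon N^2$. Adding $N^2(1-t_0)$ completes the proof. □

Lemmas 5 and 9 give the main result.

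**Theorem 1.** *There is an absolute constant $\Lambda_0$ such that, whenever $\Lambda=N/(2h+1)\ge\Lambda_0$, every tractable finite relaxation has gap at least*

$$2-23(\ln\Lambda)^{-1/6}.$$

*Proof.* Assume the gap is finite. Take $N$ voxels forming a single bin, with $\lambda=1$, so that $C=0$. If all other weights are zero, then $\mathrm{REL}=\min\varphi$ and $\mathrm{OPT}\ge0$. Hence $\varphi\ge0$, and the function $f$ of Lemma 5 is non-negative.

Now join the voxels in a path with weights $c_{ij}=N^2$, and set $w_{j0}=N$ and $w_{j1}=0$. A non-constant binary labelling cuts an edge, and both constant labellings cost at least $N^2$. So $\mathrm{OPT}\ge N^2$.

In the relaxation, the constant labelling $d$ costs $\varphi^\Delta(d)+N^2u_0(d)$. Take $\varepsilon=(8/\ln\Lambda)^{1/6}$. By (3) and Lemma 9, $\mathrm{REL}\le(\frac12+4\varepsilon)N^2$. The gap is therefore at least $2-16\varepsilon$, and $16\cdot8^{1/6}<23$. □

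## 4 Tightness of the Lower Bound

Two examples show that the constant 2 is correct and that the error term cannot be made polynomially small. Both use labels $\{0,\mu,1\}$, keep the data and smoothness terms of (1), and round $\mu$ *down* to 0. Table 1 lists the terms of these two kinds that increase.

| Term | Labels | Before rounding | After rounding |
|---|---|---|---|
| $1-x_j$ | $x_j=\mu$ | $1-\mu$ | $1$ |
| $\lvert x_i-x_j\rvert$ | $\{x_i,x_j\}=\{\mu,1\}$ | $1-\mu$ | $1$ |

Table 1: Rounding down loses at most a factor $1/(1-\mu)$ on the data and smoothness terms, and hence on the part $2h\sum_j(1-x_j)$ of $\Phi$.

**Example 1.** The relaxation in [1] replaces each product $x_jx_l$ in $s_b^2$ by $(x_j+x_l-1)_+$. It has half-integral optima [3, 8], so $\mu=\frac12$. Rounding down does not increase these terms, so the gap is at most 2, in the manner of Hochbaum's 2-approximations [8]. On the instance in Theorem 1, the point $\frac12\mathbf 1$ shows that the gap is $2-O(1/\Lambda)$.

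The direction of rounding matters. For a single bin with $N\ge3$, $h=\lambda=1$ and no other terms, the only half-integral optimum is $\frac12\mathbf 1$. Rounding it up costs $N^2$, whereas $\mathrm{OPT}=2N-1$. The factor 4 analysis in [1] compares the rounded solution with the quadratic energy at the half-integral point, which need not be a lower bound on OPT.

**Example 2.** Let $\theta\in(0,1]$ be rational, and put $\mu=\theta/(1+\theta)$. Define $\psi(0)=0$, $\psi(1)=1$ and $\psi(A+1)=(1+\theta/A)\psi(A)$ for $A\ge1$. Then $\psi$ is increasing and concave, and $A^\theta\le\psi(A)\le A$. If a bin has $A$ non-zero labels, of which $B$ equal 1, set

$$\varphi=B\,\psi(A)+2h\sum_j(1-x_j).$$

On binary arguments $\varphi\le\Phi$.

To see that this relaxation is tractable, cut the cube into boxes along the hyperplanes $x_j=\mu$. Describe a corner of a box by its set of coordinates different from $\mu$. Adding a coordinate to this set either lowers $A$ by one or raises $B$ by one. Since $\psi$ is increasing and concave, $\varphi$ is a submodular function of this set. Its Lovász extension is therefore convex on each box, and the extensions agree on common faces.

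At a generic point of a wall $x_j=\mu$, the slopes of the extension of $B\psi(A)$ on the two sides are

$$\frac{B(\psi(A+1)-\psi(A))}{\mu}\qquad\text{and}\qquad\frac{\psi(A+1)}{1-\mu},$$

where $B\le A$ now count the other coordinates of a corner. The first slope is at most $\theta\psi(A)/\mu=\psi(A)/(1-\mu)$, so it is at most the second. Hence the extension is convex on the whole cube.

The data and smoothness terms are their own extensions. So the extension of the relaxed energy is convex and has a minimizer in $D^n$, as case (b) requires. Huber and Krokhin [9] showed that convexity of this extension characterizes the skew bisubmodular functions of [10], and that such functions can be minimized in polynomial time.

After rounding down, the square term becomes $B^2\le N^{1-\theta}B\,\psi(A)$. By Table 1, all other terms lose at most a factor $1+\theta$. For $N\ge2$ choose $\theta=1-1/(2\lceil\log_2N\rceil)$. Then $N^{1-\theta}\le\sqrt2\le1+\theta$, so the gap is at most $1+\theta$.

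The restriction to finitely many labels is essential in Theorem 1, as ordinary threshold rounding shows. Minimize the convex energy (1) over $[0,1]^n$, and round at a threshold uniform in $[\frac13,1]$. Two voxels both receive label 1 with probability $\frac32(\min(x_j,x_l)-\frac13)_+\le\frac32x_jx_l$. The other terms also lose at most $\frac32$, so this continuous relaxation has a gap bounded away from 2.

Theorem 1 and Example 2 together give the following.

**Theorem 2.** *Let $\alpha^*(N,h)$ be the infimum of the gaps of all tractable finite relaxations. For $\Lambda\ge\Lambda_0$,*

$$2-\frac{23}{(\ln\Lambda)^{1/6}}\le\alpha^*(N,h)\le2-\frac1{2\lceil\log_2N\rceil}.$$

*In particular $\alpha^*\to2$ as $\Lambda\to\infty$, and $2-\alpha^*=(\log N)^{-\Theta(1)}$ when $h\le\sqrt N$.*

The lower bound is asymptotic, and the exact power of the logarithm, between $\frac16$ and 1, remains open. The bound concerns term-by-term relaxations with finite costs, as in Definition 1.
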